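# Active Learning of Rare Halfspaces under Log-Concave Distributions: Seeds, Pools and Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active learning of a halfspace with an arbitrary intercept, whose minority class has probability $p$, under an unknown log-concave distribution on $\mathbb R^d$. The learner sees $m$ unlabeled points and may also hold $k$ random minority examples, called seeds. For rare classes and pools of superpolynomial to almost exponential size, we prove a sharp threshold at $k\ln m=d/2$. Above it, about $d\ln(1/\varepsilon)$ labels give error $\varepsilon$ under every log-concave distribution. Below it, the Gaussian distribution requires a number of labels that grows as a power of $1/p$. Without seeds, our algorithm uses about $(1+d/\ln m)/p+d\ln(1/\varepsilon)$ labels. This attains, for all log-concave distributions, the Gaussian lower bound $\tilde\Omega(d/(p\ln m))$ of Diakonikolas, Kane and Ma, up to polylogarithmic factors in $1/p$. The main step is a bound on the halfspace depth of an average of $k$ log-concave vectors.

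## 1. Introduction

An active learner observes unlabeled points $x_1,x_2,\ldots\in\mathbb R^d$ and pays only for the labels it requests. When the points are log-concave and the target is a halfspace through their mean, about $d\ln(1/\varepsilon)$ labels suffice for error $\varepsilon$ (Balcan and Long 2013). An intercept changes the problem. One class may then have a small probability $p$, and the learner can spend almost all its labels looking for members of that class. Two resources may reduce this cost: a large supply of unlabeled points, and a few minority examples known in advance. We describe two settings in which both are available.

**Content moderation.** A platform wants to detect a rare kind of violation. Users have reported a handful of instances, and there is a vast archive of unreviewed posts. Scanning the archive is cheap, while each label needs a human reviewer.

**Cohort identification.** A hospital wants a rule for recognizing a rare condition in health records. It has a few confirmed cases and many unlabeled records, and each label needs a chart review.

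This paper determines how seeds, unlabeled points and labels trade against each other. For Gaussian data and no seeds, Diakonikolas, Kane and Ma (2024) proved that a pool of $m$ points forces $\tilde\Omega(d/(p\ln m))$ labels. Their bound leaves two questions.

1. Can the factor $1/\ln m$ be attained, and can it be attained under every log-concave distribution? Such a distribution may be skewed or have bounded support, and the learner does not know it.
2. How many seeds remove the polynomial dependence on $1/p$? The interesting range is $k\ll d$, where the seeds are too few to estimate the mean of the minority class.

We answer both questions with an algorithm that has three stages.

1. We average the seeds. The average is a poor estimate of the minority mean, but it is a positive point by convexity. We prove that every halfspace containing it has mass at least $e^{-(1/2+o(1))d/k}$, up to a polynomial factor.
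2. From unlabeled points alone, we find a cap whose barycenter is essentially this average. By Grünbaum's inequality, a constant fraction of the cap is positive. A bisection on the threshold of the cap then makes both classes frequent.
3. We run margin-based learning inside the cap. Although the cap may have exponentially small mass, polynomial accuracy inside it determines the target everywhere.

With $k\ge2$ seeds, a pool of size $(k/(k-1))^d\,\mathrm{poly}(d/\varepsilon)$ suffices for about $d\ln(1/\varepsilon)$ labels. For $k\gg\ln^2d$, the exponential factor improves to $e^{(1/2+o(1))d/k}$ (Theorem 1). A learner without seeds can collect $O(1+d/\ln m)$ of them by random queries, which answers the first question (Theorem 2). A lower bound shows that the constant $1/2$ is optimal, which answers the second (Theorem 3 and Corollary 1). All our results concern noiseless labels.

### 1.1 Related work

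Margin-based active learning was introduced by Balcan, Broder and Zhang (2007). Balcan and Long (2013) and Awasthi, Balcan and Long (2017) extended it to homogeneous halfspaces under log-concave distributions. Dasgupta (2005) showed that an intercept can force $\Omega(1/\varepsilon)$ labels. For the uniform distribution on the sphere, Balcan, Hanneke and Vaughan (2010) obtained $\tilde O(d^{3/2}\ln(1/\varepsilon)/p)$ labels. In contextual search, where the learner controls the intercept, Chen, Liu and Wang (2021) search for a threshold that balances the labels and then apply margin-based learning. We use this two-step technique, with the threshold acting on the sampling region.

Stronger queries avoid the difficulty. Comparison queries do so under log-concave distributions (Hopkins, Kane and Lovett 2020). Membership queries do so under the Gaussian, even with adversarial noise, once a few minority examples have been found (Diakonikolas et al. 2024). Sharma (2026) simulates membership queries with a pool. For affine halfspaces under densities with full support, this uses $O(d\ln^3d\,\ln(d/\varepsilon))$ labels, but the pool size depends on the distribution and is exponential in $d$. We know of no published upper bound that attains the factor $1/\ln m$ for subexponential pools. Our lower bound refines the transcript-counting argument of Diakonikolas et al. (2024), so that it accounts for seeds and gives the sharp constant. Other models in which examples of a class can be requested appear in Attenberg and Provost (2010), Beygelzimer et al. (2016) and Bressan et al. (2022).

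The closest algorithm to ours is the passive agnostic learner of Zheng (2026). It builds a balanced restriction by minimizing the hinge objective dual to zonoid depth (Koshevoy and Mosler 1997) and then enlarging the resulting cap. We use the same objective, and Step 1 of our proof of Lemma 4 follows the geometry in that paper. Zheng's learner tolerates adversarial noise. However, it estimates the minority mean to constant Mahalanobis accuracy, which takes $\Omega(d)$ minority examples. Our average has Mahalanobis error about $\sqrt{d/k}$, and our cap need not resemble the target. Mazumdar, Mukherjee and Vardhan (2026) also average the minority class, in order to estimate the direction of a Gaussian halfspace.

Brazitikos and Chasapis (2024) compare halfspace depth with the Cramér transform, and we reprove the form of their comparison that we need. Giannopoulos and Tziotziou (2025) bound moments of the Cramér transform at a single random point, whereas we need it at an average of $k$ points. Our use of concavity given a sum is in the spirit of Cover and Zhang (1994).

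### 1.2 Paper organization and notations

Section 2 states the model. Section 3 presents the algorithm and the results, Section 4 proves them, and Section 5 concludes. The appendix lists the cited facts (F1)–(F6) and proves two technical lemmas.

The letters $c,C$ denote positive universal constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\mathbb B(x,r)$ for a ball. For a distribution $P$, we write $P_G$ for its conditional law on a set $G$. For an affine function $\ell$, we put $\|\ell\|_P=(\mathbb E_P\ell^2)^{1/2}$. The *depth* and the *Cramér transform* of $P$ are
$$q_P(x)=\inf\{P(G): G\ni x\text{ is a closed halfspace}\},\qquad \Psi_P(x)=\sup_{\theta}\big\{\langle\theta,x\rangle-\ln\mathbb E_Pe^{\langle\theta,X\rangle}\big\}.$$
The superlevel sets of $q_P$ are convex, because a halfspace that meets a segment contains one of its endpoints.

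## 2. Problem Formulation and Assumptions

The learner receives $k\ge0$ seeds and $m$ independent points from a distribution $D$ on $\mathbb R^d$, where $d\ge2$. It may query the label of any of these points. The target is
$$H=\{x:\ell^*(x)\ge0\},\qquad \ell^*(x)=\langle w^*,x\rangle+b^*.$$
Given $\varepsilon,\delta\in(0,1/2)$, the learner must output a set $\hat H$ with $D(\hat H\triangle H)\le\varepsilon$, with probability at least $1-\delta$. We write $n$ for the number of queries and put $L=\ln(1/(\varepsilon\delta))$. We use the following assumptions.

- **(A1)** $D$ has a log-concave density.
- **(A2)** The label $y$ of $x$ is $+1$ if $x\in H$ and $-1$ otherwise.
- **(A3)** The mass $p=D(H)$ lies in $[\varepsilon,2/3]$. The seeds $Z_1,\ldots,Z_k$ are independent draws from $D_H$, independent of the unlabeled points.

Assumption (A1) requires no symmetry, smoothness or full support. The learner knows neither $p$ nor anything further about $D$. Assumption (A3) describes the seeded problem and is dropped in Theorem 2.

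Our algorithm reads the points as a stream and decides on arrival whether to query each one. Our lower bound allows the learner to inspect the whole pool first.

Every step of the algorithm is invariant under affine changes of coordinates, up to tie-breaking, which may be arbitrary. We therefore take $D$ to be isotropic in the analysis, meaning that it has mean zero and identity covariance. We normalize $|w^*|=1$. Under (A3) both classes have mass at least $2\varepsilon/3$, so Chebyshev's inequality gives
$$|b^*|\le1/\varepsilon. \tag{1}$$

## 3. Margin-based Active Learning with Barycentric Caps

Algorithm 1 combines the three stages. Here $C_0$ is a sufficiently large universal constant.

> **Algorithm 1: a meta-algorithm for learning from $k\ge2$ seeds**
>
> 1. While $k<\varepsilon d$, query the next point, and add it to the seeds if it is positive.
> 2. Let $A$ be an exponent given by Lemma 1 for this $k$. Set
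> $$B=A+L,\qquad M=8(1+B)e^B,\qquad r=\frac{\varepsilon^2\delta}{160},\qquad \kappa=\frac{C_0\ln^2(M/r)}{r}.$$
> 3. Let $\bar Z$ be the mean of the seeds and $\hat\mu$ the mean of $\lceil100d/\delta\rceil$ unlabeled points. Set $z=(1-10r)\bar Z+10r\hat\mu$.
> 4. Run Algorithm 2 from $z$ to obtain a set $G$.
> 5. Run Algorithm 3 on the points that fall in $G$, with $\zeta=\varepsilon^3/(8\kappa^2)$, to obtain $\hat\ell$.
> 6. Output $\hat H=\{\hat\ell\ge0\}$.

The parameter $M$ bounds the reciprocal of the mass of $G$, so it governs the number of unlabeled points. The parameter $\kappa$ bounds the distortion between $D_G$ and $D$, so it governs the accuracy needed in Line 5. It is essential that $\kappa$ depends only on $\ln M$. Line 1 ensures that $\ln\kappa=O(L)$.

### 3.1 The depth of the seed average

The following lemma determines the pool size. It and Lemma 2 are proved in Section 4.1.

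**Lemma 1.** *Let $\bar X_k$ be the mean of $k$ independent draws from a log-concave density $P$ on $\mathbb R^d$. Then $\mathbb E\,e^{\Psi_P(\bar X_k)}\le e^A$ in each of the following cases:*

*(a) $k\ge2$ and $A=d\ln\frac{k}{k-1}$;*

*(b) $\gamma\in(0,1/2]$, $k\ge C\gamma^{-3}\ln^2d$ and $A=(\frac12+\gamma)\frac dk$.*

For a Gaussian, the expectation equals $(k/(k-1))^{d/2}$. Thus no log-concave law exceeds the square of the Gaussian value, and for large $k$ the Gaussian exponent is asymptotically the worst.

**Lemma 2.** *With probability at least $1-3\delta$, the point $z$ of Algorithm 1 satisfies*
$$z\in H\qquad\text{and}\qquad q_D\ge1/M\ \text{ on }\ \mathbb B(z,r). \tag{2}$$

The small step toward $\hat\mu$ in Line 3 is what produces a whole ball of deep points. This ball prevents the cap from being thin in any direction.

### 3.2 Bisection search for a balanced cap

> **Algorithm 2: finding a balanced cap**
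>
> 1. Draw $N=\lceil M(d\kappa/\delta)^5\rceil$ unlabeled points $X_i$. Let $\hat\theta$ minimize $\sum_i(1+\langle\theta,X_i-z\rangle)_+$.
> 2. Put $g(x)=1+\langle\hat\theta,x-z\rangle$ and $G_0=\{g\ge0\}$. Let $N_0$ be the number of points $X_i$ in $G_0$, and let $J\ge1$ be the least integer with $2^JN_0\ge N$.
> 3. For $0<j<J$, put $G_j=\{g\ge t_j\}$, where $t_j$ is the $(2^jN_0)$-th largest of the values $g(X_i)$. Put $G_J=\mathbb R^d$.
> 4. To *test* $j$, query the next $\lceil C\ln(\ln(\kappa)/\delta)\rceil$ points that fall in $G_j$. The test passes if at least a quarter of them are positive.
> 5. If $J$ passes, return $G_J$. Otherwise set $(j_-,j_+)=(0,J)$.
> 6. While $j_+-j_->1$, test $j=\lfloor(j_-+j_+)/2\rfloor$. Set $j_-=j$ if it passes, and $j_+=j$ otherwise.
> 7. Return $G_{j_-}$.

The optimality condition in Line 1 says that the sample points in $G_0$ have mean $z$, once points on the boundary receive suitable weights. The law $D_{G_0}$ is log-concave, so any halfspace containing its mean has conditional mass at least $1/e$. Since $z\in H$, the cap contains many positive points, although it was computed without a query. The next lemma is proved in Section 4.2.

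**Lemma 3.** *Suppose (2) holds. With probability at least $1-C\delta$, Algorithm 2 returns a set $G$ such that $Q=D_G$ is log-concave and the following hold:*

1. *$D(G)\ge1/M$ and $Q(H)\in[1/5,2/3]$.*
2. *$\kappa^{-1}\|\ell\|_D\le\|\ell\|_Q\le\kappa\|\ell\|_D$ for every affine function $\ell$.*
3. *The algorithm uses $O(\ln\kappa\cdot\ln(\ln(\kappa)/\delta))$ labels and at most $M(d\kappa/\delta)^C$ unlabeled points.*

### 3.3 Margin-based learning inside the cap

We call an affine function $\ell$ *consistent* with a labeled sample if $y\ell(x)\ge0$ for all its points $(x,y)$. In Algorithm 3, $K$ and $C_1$ are large universal constants.

> **Algorithm 3: learning a balanced halfspace under $Q$ to accuracy $\zeta$**
>
> 1. Draw $\lceil Cd^2/\delta\rceil$ unlabeled points, and let $\|\ell\|$ be the root mean square of $\ell$ on them.
> 2. Set $T=\lceil\log_2(1/\zeta)\rceil$, $n_1=\lceil C_1(d+\ln(T/\delta))\rceil$ and $\rho_t=2^{-t}/20$.
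> 3. Query $n_1$ points. Choose a consistent $\ell_0$ with $\|\ell_0\|=1$.
> 4. For $t=0,\ldots,T-1$, query the next $n_1$ points with $|\ell_t(x)|\le K\rho_t$. Let $\ell'$ minimize $\|\ell'-\ell_t\|$ among the functions consistent with these points, and set $\ell_{t+1}=\ell'/\|\ell'\|$.
> 5. Return $\hat\ell=\ell_T$.

Line 3 can be implemented by a linear program with the constraint $\sum y\ell(x)=1$, followed by rescaling. The following affine version of the guarantee of Balcan and Long (2013) is proved in Section 4.3.

**Lemma 4.** *Let $Q$ be a log-concave density with $Q(H)\in[1/5,4/5]$, and let $\zeta\in(0,1/4)$. With probability at least $1-C\delta$, Algorithm 3 returns $\hat\ell$ such that $\|\lambda\hat\ell-\ell^*\|_Q\le\zeta\|\ell^*\|_Q$ for some $\lambda>0$. It uses $O((d+\ln(T/\delta))T)$ labels and at most $(d/(\zeta\delta))^C$ points from $Q$.*

### 3.4 Sample complexity analysis

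**Theorem 1 (with seeds).** *Assume (A1)–(A3) and $k\ge2$, and run Algorithm 1 with confidence parameter $\delta/C$. With probability at least $1-\delta$, it has error at most $\varepsilon$ and uses*
$$n=O\big((d+\ln(L/\delta))L\big)\ \text{ labels}\qquad\text{and}\qquad m\le\Big(\frac{k}{k-1}\Big)^d\Big(\frac{d}{\varepsilon\delta}\Big)^C\ \text{ unlabeled points}.$$
*If $\gamma\in(0,1/2]$ and $k\ge C\gamma^{-3}\ln^2d$, the factor $(k/(k-1))^d$ can be replaced by $e^{(1/2+\gamma)d/k}$.*

Apart from elementary operations on the data, the algorithm solves two linear programs and $O(L)$ convex quadratic programs. Each has size polynomial in $m$ and $d$.

**Theorem 2 (without seeds).** *Assume (A1) and (A2), and let $p=\min\{D(H),1-D(H)\}$. Given $m\ge(d/(\varepsilon\delta))^C$ unlabeled points and no seeds, there is a learner that, with probability at least $1-\delta$, has error at most $\varepsilon$ and uses*
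$$n=O\left(\frac{d/\ln m+\ln(1/\delta)}{\max\{p,\varepsilon\}}+(d+\ln(L/\delta))L\right)\ \text{ labels}.$$

The next theorem applies even to learners that know $D$ and $p$ and may output any measurable classifier.

**Theorem 3 (lower bound).** *Fix $\alpha\in[0,1)$ and $0<\gamma<(1-\sqrt\alpha)^2$. There is a constant $C_*=C_*(\alpha,\gamma)$ with the following property. Let $D=N(0,I_d)$ and*
$$p\le1/C_*,\qquad (d/p)^{C_*}\le m\le e^{d/C_*},\qquad 0\le k\le\frac{\alpha d}{2\ln m}.$$
*Suppose a learner with $k$ seeds, $m$ unlabeled points and at most $n$ queries attains error $p/2$ with probability at least $1/2$, for every halfspace of mass $p$. Then*
$$n\ge\frac{d}{\ln m}\,\Big(\frac1p\Big)^{(1-\sqrt\alpha)^2-\gamma}.$$

**Corollary 1 (sharp threshold).** *Let $d\to\infty$ with*
$$\ln\ln m=o(\ln(1/p)),\qquad \ln(d/p)=o(\ln m),\qquad \ln m=o(d/\ln^2d).$$
*Take $\varepsilon=p/2$ and $\delta=1/4$, and fix $\gamma\in(0,1)$. For all large $d$:*

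1. *If $k\ge(1+\gamma)\frac{d}{2\ln m}$, then $O(d\ln(1/p))$ labels suffice under every log-concave distribution.*
2. *If $k\le(1-\gamma)\frac{d}{2\ln m}$, then $d\,p^{-\gamma^2/6}$ labels are necessary under the Gaussian distribution.*

For example, the conditions hold when $p=1/d$ and $m=\lceil d^{\ln d}\rceil$.

**Remark 1.** For Gaussian data, error $p/2$ and $\ln m\le d/\mathrm{polylog}(1/p)$, Diakonikolas et al. (2024) show that $d/(p\ln m\cdot\mathrm{polylog}(1/p))$ labels are necessary. At constant confidence, the first term of Theorem 2 is therefore optimal up to polylogarithmic factors in $1/p$. The second term equals the bound of Balcan and Long (2013) for homogeneous halfspaces, for which $\Omega(d\ln(1/\varepsilon))$ labels are necessary (Kulkarni, Mitter and Tsitsiklis 1993).

**Remark 2.** Two special cases may help to read the bounds. Two seeds and a pool of size $2^d\,\mathrm{poly}(d/\varepsilon)$ always give the homogeneous label rate. Without seeds, a pool of size $e^{1/p}\,\mathrm{poly}(d/\varepsilon)$ gives that rate plus $O(1/p)$ labels.

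## 4. Technical Proofs

The algorithms often wait for $s$ points in a set of mass at least $\mu$. By Markov's inequality, such a wait exceeds $s/(\mu\delta')$ points with probability at most $\delta'$. We use this bound without further comment, taking $\delta'$ to be $\delta$ divided by the number of waits.

### 4.1 Proof of results in Section 3.1

#### 4.1.1 Proof of Lemma 1

Let $S_i$ be the sum of the first $i$ draws. Its density $f_i$ is log-concave by (F1). Fix $1\le j<k$ and put $i=k-j$. Given $S_k=s$, the vector $Y=S_k-S_i$ has density $f_j(y)f_i(s-y)/f_k(s)$. By exchangeability, its conditional mean is $js/k$. For every $\theta$,
$$\mathbb E\left[e^{\langle\theta,Y\rangle}\frac{f_k(s)}{f_i(S_i)}\,\Big|\,S_k=s\right]\le\int e^{\langle\theta,y\rangle}f_j(y)\,dy=\big(\mathbb E_Pe^{\langle\theta,X\rangle}\big)^j.$$
We take logarithms, apply Jensen's inequality on the left, and take the supremum over $\theta$. This gives
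$$j\,\Psi_P(s/k)\le\mathbb E[\ln f_i(S_i)\mid S_k=s]-\ln f_k(s). \tag{3}$$

*Part (a).* Take $j=1$. Since $\ln f_{k-1}$ is concave, the conditional expectation in (3) is at most $\ln f_{k-1}((k-1)s/k)$. Hence
$$\mathbb E\,e^{\Psi_P(\bar X_k)}=\int e^{\Psi_P(s/k)}f_k(s)\,ds\le\int f_{k-1}\Big(\frac{k-1}{k}s\Big)ds=\Big(\frac k{k-1}\Big)^d.$$

*Part (b).* By affine invariance we may take $P$ isotropic. Let $h_i$ be the differential entropy of $S_i$, and put $W_i=\ln f_i(S_i)+h_i$. Then (3) reads
$$\Psi_P(\bar X_k)\le\frac{h_k-h_i}{j}+\frac1j\,\mathbb E[W_i-W_k\mid S_k].$$
Suppose $j\ge4$. Jensen's inequality, the Cauchy–Schwarz inequality and (F5) give
$$\mathbb E\,e^{\mathbb E[W_i-W_k\mid S_k]/j}\le\big(\mathbb Ee^{2W_i/j}\ \mathbb Ee^{-2W_k/j}\big)^{1/2}\le e^{4d/j^2}.$$
The Gaussian maximizes entropy for a given covariance, so $h_k\le\frac d2\ln(2\pi ek)$. Lemma 6 gives $h_i\ge\frac d2\ln(2\pi ei)-Cd\ln^2(dk)/i$. Since $\ln(k/i)\le j/i$, we obtain
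$$\ln\mathbb E\,e^{\Psi_P(\bar X_k)}\le\frac d{2i}+\frac{Cd\ln^2(dk)}{ij}+\frac{4d}{j^2}.$$
Choose $j=\lfloor\gamma k/2\rfloor$, so that $j\ge\max\{4,\gamma k/4\}$ and $i\ge(1-\gamma/2)k$. The right side is at most
$$\frac dk\left(\frac12+\frac\gamma2+\frac{C\ln^2(dk)}{\gamma k}+\frac{64}{\gamma^2k}\right).$$
Because $\ln^2(dk)\le2\ln^2d+Ck^{1/3}$, the last two terms sum to at most $\gamma/2$ when $k\ge C\gamma^{-3}\ln^2d$. ∎

#### 4.1.2 Proof of Lemma 2

*The average is deep.* The law $D_H$ is log-concave. By Lemma 1 and Markov's inequality, $\Psi_{D_H}(\bar Z)\le A+\ln(1/\delta)$ with probability at least $1-\delta$. Since $D\ge pD_H$ as measures, we have $\Psi_D\le\Psi_{D_H}+\ln(1/p)$. Hence $\Psi_D(\bar Z)\le B$.

Fix such a $\bar Z$ and a unit vector $u$. Let $Y=\langle u,X\rangle$ with $X\sim D$, let $y=\langle u,\bar Z\rangle$, and put $\phi(t)=-\ln\Pr[Y\ge t]$. The function $\phi$ is convex by log-concavity, and $\phi(Y)$ is a standard exponential variable. Also $\phi(y)<\infty$. Otherwise $\mathbb Ee^{\lambda(Y-y)}\to0$ as $\lambda\to\infty$, which would make $\Psi_D(\bar Z)$ infinite.

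Let $\lambda$ be a subgradient of $\phi$ at $y$. For $\tau\in(0,1)$,
$$e^{-B}\le\mathbb E\,e^{(1-\tau)\lambda(Y-y)}\le\mathbb E\,e^{(1-\tau)(\phi(Y)-\phi(y))}=\tau^{-1}e^{-(1-\tau)\phi(y)}.$$
Taking $\tau=1/(1+B)$ gives $\phi(y)\le B+2+\ln(1+B)\le\ln M$. Since $u$ was arbitrary, $q_D(\bar Z)\ge1/M$.

*A ball around $z$ is deep.* By Markov's inequality, $|\hat\mu|\le1/10$ with probability at least $1-\delta$. By (F2), every point of $\mathbb B(\hat\mu,1/10)$ then has depth at least $1/e-1/5\ge1/M$. The set $\{q_D\ge1/M\}$ is convex, so it contains
$$(1-10r)\bar Z+10r\,\mathbb B(\hat\mu,1/10)=\mathbb B(z,r).$$

*The point $z$ is positive.* Each $\ell^*(Z_i)$ is nonnegative and has density at most $1/\varepsilon$, by (F2). So it is below $\varepsilon\delta/2$ with probability at most $\delta/2$. If $\ell^*(\bar Z)<\varepsilon\delta/4$, this happens for at least half the seeds. By Markov's inequality, that event has probability at most $\delta$. Outside it, (1) gives
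$$\ell^*(z)\ge\frac12\cdot\frac{\varepsilon\delta}4-\frac{\varepsilon^2\delta}{16}\cdot\frac2\varepsilon=0.$$
This proves (2). ∎

### 4.2 Proof of results in Section 3.2

We prove Lemma 3 in three steps. Every $G_j$ contains $z$, so $D(G_j)\ge1/M$.

**Step 1: no cap containing $z$ is thin.** Let $G$ be any closed halfspace containing $z$, with inner unit normal $v$. We also allow $G=\mathbb R^d$, with $v$ arbitrary. Put $Q=D_G$. Fix a unit vector $u$, and let $\sigma_u$ be the standard deviation of $\langle u,X\rangle$ under $Q$. Replacing $u$ by $-u$ if necessary, assume $\langle u,v\rangle\ge0$.

Project onto a plane containing $u$ and $v$. Consider the two discs of radius $r/10$ centered at the projections of
$$z+\tfrac r{10}v\qquad\text{and}\qquad z+\tfrac r{10}v+\tfrac r2u.$$
Both lie in the projection of $\mathbb B(z,r)$, and their preimages lie in $G$. By (2) and Lemma 5, each preimage has $D$-mass, and hence $Q$-mass, at least $r^2/(800M^2)$.

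The discs are $3r/10$ apart in the direction $u$. So on one of them, $\langle u,X\rangle$ differs from its $Q$-mean by more than $r/10$. The tail bound in (F2) gives $r^2/(800M^2)\le e^{1-r/(10\sigma_u)}$. We also have $Q(|\langle u,X\rangle|>s)\le Me^{1-s}$, because $Q\le MD$. Therefore
$$\sigma_u\ge\frac{cr}{\ln(M/r)}\ge\frac1\kappa,\qquad \mathbb E_Q\langle u,X\rangle^2\le C\ln^2M. \tag{4}$$

For $\ell=\langle w,\cdot\rangle+b$ we have $\|\ell\|_D^2=|w|^2+b^2$, and (4) yields
$$\|\ell\|_Q\le C|w|\ln M+|b|,\qquad |w|\le\frac{C\ln(M/r)}r\|\ell\|_Q,\qquad |b|\le\|\ell\|_Q+C|w|\ln M.$$
This proves item 2 for every such $G$.

**Step 2: $D_{G_0}(H)\ge1/3$.** Let $D_N$ be the empirical law of $X_1,\ldots,X_N$. Put
$$R=C\sqrt d\,\ln(Nd/\delta),\qquad \xi=C\sqrt{M(d\ln N+\ln(1/\delta))/N}.$$
By (2) and (F2), $|z|\le1+\ln M$. Applying the tail bound to each coordinate shows that all $|X_i-z|\le R$, with probability at least $1-\delta$. By (F4), with probability at least $1-\delta$,
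$$|D_N(F)-D(F)|\le\xi D(G) \tag{5}$$
holds simultaneously for all $G$ as in Step 1 and all intersections $F\subseteq G$ of two halfspaces. In particular, it holds for the data-dependent sets $G_j$.

Since $\ln M\le\sqrt\kappa$, our choice of $N$ gives $\kappa R\xi\le C(d\kappa/\delta)^{-3/4}$. For large $C_0$ we thus have
$$\xi\le\frac1{100},\qquad 2R\xi+Me^{1+|z|-R}\le\frac1{100\kappa}. \tag{6}$$

The optimality of $\hat\theta$ gives weights $\omega_i\in[0,1]$ with $\sum_i\omega_i(X_i-z)=0$. Here $\omega_i=1$ if $g(X_i)>0$, and $\omega_i=0$ if $g(X_i)<0$. Let $\nu$ be the measure with mass $\omega_i/(N D(G_0))$ at $X_i$.

For a halfspace $F$, apply (5) to $F\cap\{g>0\}$ and to $F\cap\{g\ge0\}$. This gives $|\nu(F)-D_{G_0}(F)|\le\xi$. Now put $Y(x)=\langle w^*,x-z\rangle$. Then
$$0=\int Y\,d\nu=\int_0^R\big[\nu(Y>s)-\nu(Y<-s)\big]\,ds.$$
Comparing with the same formula for $D_{G_0}$, and using (6) and (4), we get
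$$|\mathbb E_{D_{G_0}}Y|\le2R\xi+\int_R^\infty D_{G_0}(|Y|>s)\,ds\le\frac1{100\kappa}\le\frac{\sigma_{w^*}}{100}.$$
By (F2), $D_{G_0}(Y\ge0)\ge1/e-1/100>1/3$. Finally, $\{Y\ge0\}\subseteq H$ because $z\in H$.

**Step 3: the bisection.** For $j<J$, apply (5) to $G_j$ and to its interior. This shows that $2^jN_0/N$ lies between $(1-\xi)D(G_j)$ and $(1+\xi)D(G_j)$. Also $D(G_J)\le2^JN_0/N$. Hence $J\le\log_2M+2$ and $D(G_{j+1})\le2.1\,D(G_j)$.

The sets $G_j$ are nested, so the positive rates $p_j=D_{G_j}(H)$ satisfy
$$p_0\ge1/3,\qquad p_j\le2.1\,p_{j+1},\qquad p_J=p\le2/3.$$
There are $O(1+\ln J)=O(\ln\kappa)$ tests. By Hoeffding's inequality, all of them estimate their rates within $0.02$, with probability at least $1-\delta$.

If $J$ passes, then $p_J\in[0.23,2/3]$. Otherwise the search maintains $p_{j_-}\ge0.23$ and $p_{j_+}\le0.27$. It ends with $j_+=j_-+1$, so $0.23\le p_{j_-}\le2.1\cdot0.27<2/3$. This proves item 1. Item 3 follows from the number of tests and the bound $D(G_j)\ge1/M$. ∎

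### 4.3 Proof of results in Section 3.3

We prove Lemma 4. In this subsection we use coordinates in which $Q$ is isotropic.

The vector $(1,X)$ has second-moment matrix $I$, and $\mathbb E|(1,X)|^4\le Cd^2$ by (F2). Apply Chebyshev's inequality, in the Frobenius norm, to the empirical second-moment matrix. With probability at least $1-\delta$ we obtain
$$\tfrac12\|\ell\|_Q\le\|\ell\|\le2\|\ell\|_Q\qquad\text{for all affine }\ell.$$
Rescale the target so that $\|\ell^*\|=1$. Both classes have mass at least $1/5$, so Cantelli's inequality gives $|b^*|\le2|w^*|$. It follows that $1/5\le|w^*|\le2$. Write $\mathrm{err}(\ell)=Q(\ell\ell^*<0)$.

**Step 1: small error implies close parameters.** We show that
$$\|\ell-\ell^*\|\le C_2\,\mathrm{err}(\ell)\qquad\text{whenever }\|\ell\|=1. \tag{7}$$

We first find a deep ball centered on the target hyperplane. Exchanging the classes if necessary, assume $\ell^*(0)\le0$. Let $x_+$ be the mean of $Q_H$. Then $|x_+|\le\sqrt5$, and $q_Q(x_+)\ge1/(5e)\ge1/14$ by (F2). Under $Q_H$, the distance to the hyperplane has density at most $5$. So $x_+$ lies at distance at least $1/10$ from the hyperplane.

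The origin lies on the other side, at distance at most $2$. Hence the hyperplane contains a point $x_0=\lambda x_+$ with $0\le\lambda\le20/21$. All points of $\mathbb B(0,1/5)$ have depth at least $1/14$, so by convexity the same holds on $\mathbb B(x_0,1/105)$. By Lemma 5, every planar marginal of $Q$ has density at least $c$ on the projection $\Delta$ of this ball.

Take a plane containing the gradients of $\ell$ and $\ell^*$. Parametrize $\Delta$ by the unit disc, in such a way that
$$\ell^*=s^*v_1,\qquad \ell=s(a+\langle u,v\rangle),\qquad a^2+|u|^2=1,\qquad s>0,\qquad s^*=|w^*|/105.$$
Let $\mathcal A$ be the area of $\{\ell\ell^*<0\}$ in the unit disc, so that $\mathcal A\le C\,\mathrm{err}(\ell)$. Let $\varphi$ be the angle between $u$ and $e_1$, with $\varphi=0$ if $u=0$.

Up to null sets, at least one of $v,-v$ is misclassified whenever $|\langle u,v\rangle|<|a|$ or $\langle u,v\rangle v_1<0$. The first set has area at least $\pi|a|$, and the second has area $\varphi$. Thus $\mathcal A\ge\pi|a|/2$ and $\mathcal A\ge\varphi/2$, which gives
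$$|(a,u)-(0,e_1)|\le2|a|+\varphi\le4\mathcal A.$$
The disc $\Delta$ has constant radius and a bounded center. Therefore $\|(s^*/s)\ell-\ell^*\|\le C\mathcal A$. Since $\|\ell\|=\|\ell^*\|=1$, we also have $|s^*/s-1|\le C\mathcal A$, and (7) follows.

**Step 2: the band.** Suppose $\|\ell-\ell^*\|\le\rho\le1/20$, $\|\ell'-\ell\|\le\rho$ and $K\ge7$. We show that
$$c\rho\le Q(|\ell|\le K\rho)\le20K\rho,\qquad Q(|\ell|>K\rho,\ \ell\ell'\le0)\le C\rho e^{-cK}. \tag{8}$$

The gradient of $\ell$ has norm at least $1/5-2\rho\ge1/10$. With (F2), this gives the upper bound on the mass of the band. On $\Delta$ we have $|\ell-\ell^*|\le6\rho$. So the band contains $\Delta\cap\{|\ell^*|\le\rho\}$, which has mass at least $c\rho$.

For the last inequality, let $y$ be the projection of $x$ onto a plane containing the gradients of $\ell$ and $\ell'$. On the event in question,
$$K\rho<|\ell(y)|\le|\ell'(y)-\ell(y)|\le2\rho\sqrt{1+|y|^2}.$$
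Split the event into the parts with $R/2<\sqrt{1+|y|^2}\le R$, for $R=K,2K,4K,\ldots$ Each part lies in a rectangle with sides $40\rho R$ and $2R$. On that part the density is at most $Ce^{-cR}$, by (F3). Summing over $R$ proves (8).

**Step 3: induction.** Let $\tau$ be a small constant, fixed below. By (F4), we can choose $C_1$ so that the following holds with probability at least $1-\delta$. In each of the $T+1$ rounds, every consistent function has error at most $\tau$ under the law sampled in that round.

We claim that $\|\ell_t-\ell^*\|\le\rho_t$ for all $t$. For $t=0$, this follows from (7) when $\tau\le1/(20C_2)$.

Suppose the claim holds for $t$. The target is consistent, so $\|\ell'-\ell_t\|\le\rho_t$, and in particular $\ell'\ne0$. Wherever $\ell'\ell^*<0$, either $\ell_t\ell'\le0$ or $\ell_t\ell^*\le0$. Splitting the error between the band and its complement, (8) gives
$$\mathrm{err}(\ell_{t+1})\le20K\tau\rho_t+2C\rho_te^{-cK}.$$
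Choose $K$ large and then $\tau$ small, so that the right side is at most $\rho_t/(2C_2)$. Then (7) proves the claim for $t+1$.

At the end, $\|\ell_T-\ell^*\|_Q\le4\rho_T\|\ell^*\|_Q\le\zeta\|\ell^*\|_Q$. The algorithm uses $(T+1)n_1$ labels. Every band has mass at least $c\zeta$ by (8), which bounds the number of unlabeled points. ∎

### 4.4 Proof of Theorems 1 and 2

**Proof of Theorem 1.** Line 1 makes queries only when $\varepsilon d>2$. By a Chernoff bound it then ends, with probability at least $1-\delta$, within $C(\varepsilon d+\ln(1/\delta))/\varepsilon=O(dL)$ queries. The added seeds are independent draws from $D_H$. Adding them preserves the hypotheses of Lemma 1 and decreases $A$.

After Line 1 we have $A\le2d/k\le2/\varepsilon$. Consequently,
$$M\le e^A(\varepsilon\delta)^{-C},\qquad \kappa\le(\varepsilon\delta)^{-C},\qquad T=O(L).$$
The conclusions of Lemmas 2, 3 and 4 hold together with probability at least $1-C\delta$. They give $O((d+\ln(L/\delta))L)$ labels. Since $D(G)\ge1/M$, they also give at most $e^A(d/(\varepsilon\delta))^C$ unlabeled points.

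It remains to bound the error. By Lemma 4, item 2 of Lemma 3, and (1),
$$\|\lambda\hat\ell-\ell^*\|_D\le\kappa^2\zeta\|\ell^*\|_D\le\frac{\varepsilon^3}8\cdot\frac2\varepsilon=\frac{\varepsilon^2}4.$$
By (F2) and Markov's inequality,
$$D(\hat H\triangle H)\le D(|\ell^*|\le\varepsilon/4)+D(|\lambda\hat\ell-\ell^*|\ge\varepsilon/4)\le\varepsilon/2+\varepsilon^2\le\varepsilon.$$
Replacing $\delta$ by $\delta/C$ completes the proof. ∎

**Proof of Theorem 2.** Query $O(\ln(1/\delta))$ points, and call the less frequent class positive. With probability at least $1-\delta$, its mass $p'$ satisfies $p\le p'\le2/3$.

Put $k=1+\lceil2d/\ln m\rceil$, so that $(k/(k-1))^d\le\sqrt m$. Query new points until $k$ positives appear or $n_2=\lceil8(k+\ln(1/\delta))/\varepsilon\rceil$ queries have been made. If $k$ positives appear, use them as seeds in Theorem 1 with accuracy $\varepsilon'=\varepsilon\delta^2/20$. Otherwise output the all-negative classifier.

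If $p'\ge\varepsilon$, a Chernoff bound shows that the positives appear within $\lceil8(k+\ln(1/\delta))/p'\rceil$ queries, with probability at least $1-\delta$. If $p'<\varepsilon$, the all-negative classifier is accurate enough. If $p'<\varepsilon'$, then $k$ positives appear with probability at most $n_2p'/k\le\delta$. If $p'\ge\varepsilon'$ and they do appear, they are independent draws from the positive class, so Theorem 1 applies.

In every case the number of labels is as claimed. The number of unlabeled points is at most $\sqrt m\,(d/(\varepsilon\delta))^{O(1)}$, which is at most $m$ when the constant in the hypothesis is large. Rescaling $\delta$ completes the proof. ∎

### 4.5 Proof of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Choose $s>0$ so small that $\alpha+2s<1$ and $\beta=1-\sqrt{\alpha+2s}$ satisfies $\beta^2\ge(1-\sqrt\alpha)^2-\gamma/4$. Put
$$\eta=\frac{\gamma s}8,\qquad k_0=\frac d{2\ln m},\qquad k'=\lceil sk_0\rceil,\qquad v^2=k+\beta^2k'.$$
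Since $k_0\ge C_*/2$, we may assume that $k'$ is large and $k'\le2sk_0$. Then
$$v^2\le(\alpha+2s)k_0=(1-\beta)^2k_0. \tag{9}$$

Let $t$ satisfy $\Pr[N(0,1)\ge t]=p$. For small $p$,
$$(1-\eta)\ln(1/p)\le t^2/2\le\ln(1/p).$$
Draw $w$ uniformly from the unit sphere, and let the target be $H_w=\{x:\langle w,x\rangle\ge t\}$.

**Step 1: a learner can find new positives.** A classifier with error at most $p/2$ predicts positive on a set of mass at least $p/2$, and at least half of that mass is truly positive. After the learner stops, give it $m$ more points, and query the first $8k'$ that it predicts positive.

Since $mp\ge100k'$, Chernoff bounds show that these queries find $k'$ positives with probability at least $0.9$ when the classifier is accurate. We obtain a procedure with a pool $X_1,\ldots,X_{2m}$ and at most $n'=n+8k'$ queries. It finds $k'$ positive pool points with probability at least $0.45$. We may assume that it never repeats a query and stops at the $k'$-th positive.

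Fix the seeds, the pool and the random bits. A successful run is then determined by the times of its positive answers. So the set $S$ of positives it finds belongs to a family of at most $\binom{n'}{k'}$ sets, and this family does not depend on $w$.

**Step 2: a good event.** Let $U=\sum_{i\le k}Z_i$ and $V_S=\sum_{i\in S}X_i$. Let $\mathcal E$ be the event that $|U|^2\le(1+\eta)kd$ and that, for all sets $S$ of size $k'$,
$$|U+\beta V_S|\le\sqrt{|U|^2+\beta^2k'd}+\beta k'\sqrt{2\ln(4m)}.$$
This event depends only on the seeds and the pool. We claim that $\Pr[\mathcal E]\ge0.9$.

The first condition is trivial when $k=0$. Otherwise, the part of $U$ orthogonal to $w$ has squared norm distributed as $k\chi^2_{d-1}$, and $d\ge C_*$. For the part along $w$, the Mills ratio bound gives
$$\mathbb E\langle w,U\rangle^2\le k^2\,\mathbb E\langle w,Z_1\rangle^2\le k^2(t^2+2)\le2kd/C_*.$$
So by Chebyshev's and Markov's inequalities, the first condition holds with probability at least $0.95$ for large $C_*$.

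Given $U$, the quantity $|U+\beta V_S|$ is a $\beta\sqrt{k'}$-Lipschitz function of a standard Gaussian vector. Its mean is at most $\sqrt{|U|^2+\beta^2k'd}$. By Gaussian concentration, a given $S$ violates the second condition with probability at most $(4m)^{-k'}$. A union bound over at most $(2m)^{k'}$ sets proves the claim.

We have $2\ln(4m)\le(1+\eta)d/k_0$. Together with (9), this gives, on $\mathcal E$,
$$\frac{|U+\beta V_S|}{\sqrt{(1+\eta)d}}\le v+\frac{\beta k'}{\sqrt{k_0}}\le v+\frac{\beta(1-\beta)k'}v=\frac{k+\beta k'}v. \tag{10}$$

**Step 3: change of measure.** Let $\Pr_0$ be the law under which the seeds are standard Gaussian and independent of $w$, with everything else unchanged. The true law has density $p^{-k}\mathbf 1\{Z_1,\ldots,Z_k\in H_w\}$ with respect to $\Pr_0$. Under $\Pr_0$, the vector $w$ is uniform given the seeds, the pool and the random bits.

If $H_w$ contains the seeds and the points of $S$, then $\langle w,U+\beta V_S\rangle\ge(k+\beta k')t$. For a fixed unit vector $e$ and $a\ge0$, a uniform $w$ satisfies $\Pr[\langle w,e\rangle\ge a]\le e^{-da^2/2}$ (Ball 1997). So on $\mathcal E$, by (10), the conditional probability of this containment is at most
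$$\exp\left(-\frac{t^2v^2}{2(1+\eta)}\right)\le p^{(1-2\eta)v^2}.$$
Summing over the family from Step 1, and using $v^2\le k_0\le k'/s$, we obtain
$$\frac14\le\Pr[\text{success and }\mathcal E]\le\binom{n'}{k'}p^{-k+(1-2\eta)v^2}\le\left(\frac{en'}{k'}\,p^{\beta^2-2\eta/s}\right)^{k'}.$$
Therefore
$$n+8k'\ge\frac{k'}{4e}\Big(\frac1p\Big)^{(1-\sqrt\alpha)^2-\gamma/2}.$$
Since $k'\ge sd/(2\ln m)$, the theorem follows once $p$ is small enough. ∎

**Proof of Corollary 1.** In the first case, $k/\ln^2d\to\infty$. So Theorem 1 applies with $\gamma/4$ in place of $\gamma$, and it needs at most
$$m^{(1+\gamma/2)/(1+\gamma)}(d/p)^{O(1)}\le m$$
unlabeled points. Here $L=\ln(8/p)\le d$, so it uses $O(d\ln(1/p))$ labels.

In the second case, apply Theorem 3 with $\alpha=1-\gamma$ and with $\gamma^2/20$ in place of $\gamma$. Since $(1-\sqrt{1-\gamma})^2\ge\gamma^2/4$, we get $n\ge(d/\ln m)\,p^{-\gamma^2/5}$. The condition $\ln m=p^{-o(1)}$ finishes the proof. ∎

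## 5. Conclusions

Under every log-concave distribution, $(1+o(1))\,d/(2\ln m)$ random minority examples make a rare halfspace as cheap to learn as a homogeneous one, in the range of Corollary 1. The Gaussian distribution shows that the constant cannot be lowered. Without seeds, a pool of size $m$ reduces the cost of the rare class from $d/p$ to $(1+d/\ln m)/p$.

Three questions remain. First, our bound without seeds differs from the known lower bound by polylogarithmic factors in $1/p$. Second, we do not know whether the exponent $(1-\sqrt\alpha)^2$ of Theorem 3 can be attained below the threshold for every log-concave distribution. Third, our proof uses the fact that an average of correct seeds is positive, so corrupted seeds will need a different argument.

## Appendix: Some technical lemmas

We use the following known results.

**(F1)** Log-concavity is preserved by affine images, marginals, independent sums and restrictions to convex sets (see Lovász and Vempala 2007).

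**(F2)** Let $Y$ be a real log-concave variable with mean $0$ and variance $1$. Its density is at most $1$. It satisfies Grünbaum's inequality $\Pr[Y\ge0]\ge1/e$ and the tail bound $\Pr[|Y|>s]\le e^{1-s}$ (Lovász and Vempala 2007). Consequently, $q_P(x)\ge1/e-|x|$ for every isotropic log-concave $P$.

**(F3)** An isotropic log-concave density $f$ on $\mathbb R^d$, $d\ge2$, satisfies $f\le e^{Cd\ln d}$ everywhere and $f\ge e^{-Cd\ln d}$ on $\mathbb B(0,1/9)$ (Lovász and Vempala 2007). For $d=2$, it satisfies $f(y)\le Ce^{-c|y|}$ (Klivans, Long and Tang 2009).

**(F4)** Consider a class of sets of VC dimension $O(d)$, and a sample of size $N\ge2$ from $P$ with empirical law $P_N$. Put $V=d\ln N+\ln(1/\delta)$. With probability at least $1-\delta$, every set $F$ in the class satisfies
$$|P_N(F)-P(F)|\le C\big(\sqrt{P(F)V/N}+V/N\big)$$
(see Boucheron, Bousquet and Lugosi 2005). If $\tau\in(0,1/2)$ and $N\ge C\tau^{-1}(d\ln(1/\tau)+\ln(1/\delta))$, then with probability at least $1-\delta$ every set in the class that misses the sample has mass at most $\tau$ (Blumer et al. 1989). We apply the first statement to intersections of two halfspaces, each open, closed or all of $\mathbb R^d$. We apply the second to the sets $\{\ell\ell^*<0\}$.

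**(F5)** Let $X$ have a log-concave density $f$ on $\mathbb R^d$ with entropy $h$. For $\lambda>-1$,
$$\ln\mathbb E\,e^{\lambda(\ln f(X)+h)}\le d\big(\lambda-\ln(1+\lambda)\big)$$
(Fradelizi, Madiman and Wang 2016). The right side is at most $d\lambda^2$ when $|\lambda|\le1/2$.

**(F6)** Let $V$ be isotropic with a smooth density. Let $\mathsf S(V)$ be its Stein discrepancy, and $\mathsf I(V)$ its Fisher information relative to the standard Gaussian. Ledoux, Nourdin and Peccati (2015) prove that
$$\tfrac d2\ln(2\pi e)-h(V)\le\tfrac12\mathsf S(V)^2\ln\big(1+\mathsf I(V)/\mathsf S(V)^2\big).$$
If $V$ is the normalized sum of $i$ independent copies of an isotropic vector with Poincaré constant $C_P$, then $\mathsf S(V)^2\le(C_P-1)d/i$ (Courtade, Fathi and Pananjady 2019). Isotropic log-concave vectors have $C_P\le C\ln d$ for $d\ge2$ (Klartag 2023).

**Lemma 5.** *Let $P$ be isotropic and log-concave, and let $q_P(x)\ge1/M$. Let $f$ be the density of an orthogonal projection of $P$ onto a plane, and let $y$ be the projection of $x$. Then $f(y)\ge1/(8\pi M^2)$.*

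*Proof.* The convex set $\{f>f(y)\}$ does not contain $y$. So $f\le f(y)$ on some open half-plane with $y$ on its boundary. This half-plane has mass at least $1/M$. By Markov's inequality, the mass outside the centered disc of radius $2\sqrt M$ is at most $1/(2M)$. Hence $1/(2M)\le4\pi Mf(y)$. ∎

**Lemma 6.** *Let $S_i$ be the sum of $i$ independent copies of an isotropic log-concave vector in $\mathbb R^d$, $d\ge2$, and let $U=S_i/\sqrt i$. Then*
$$h(U)\ge\tfrac d2\ln(2\pi e)-Cd\ln^2(di)/i.$$

*Proof.* Let $\Gamma$ be an independent standard Gaussian vector. Put $\lambda=1/(20di)$ and $W=U+\lambda^2\Gamma$.

The vector $V=W/\sqrt{1+\lambda^4}$ has a smooth density. It is distributed as a normalized sum of $i$ independent copies of an isotropic log-concave vector. Adding an independent vector does not increase Fisher information, so
$$\mathsf I(V)\le(1+\lambda^4)\,d/\lambda^4-d=d/\lambda^4.$$
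The right side of the inequality in (F6) is increasing in both $\mathsf S$ and $\mathsf I$. Hence
$$h(W)\ge h(V)\ge\tfrac d2\ln(2\pi e)-Cd\ln^2(di)/i.$$

It remains to show that $h(W)\le h(U)+Cd/i$. Let $f$ be the density of $U$. By (F3) and the Gaussian entropy bound, $|h(U)|\le Cd\ln d$. Let $E=\{|\lambda\Gamma|\le1/9\}$ and $a=\Pr[E^c]$, so that $0<a\le81d\lambda^2$.

We have $\frac W{1+\lambda}=\frac1{1+\lambda}U+\frac\lambda{1+\lambda}(\lambda\Gamma)$. Entropy is at most cross-entropy, so the concavity of $\ln f$ and (F3) give
$$h(W\mid E)\le d\ln(1+\lambda)-\mathbb E\Big[\ln f\Big(\frac W{1+\lambda}\Big)\,\Big|\,E\Big]\le h(U)+C\lambda d\ln d.$$
On the complement, $\mathbb E[|W|^2\mid E^c]\le2d/a$. The Gaussian entropy bound then gives
$$h(W\mid E^c)\le h(U)+Cd\ln d+\tfrac d2\ln(1/a).$$
The entropy $h(W)$ exceeds the weighted average of these two conditional entropies by at most the entropy of the indicator of $E$, which is at most $2\sqrt a$. Since $a\ln(1/a)\le\sqrt a\le9\lambda\sqrt d$, we conclude that
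$$h(W)\le h(U)+C\lambda d^2\le h(U)+Cd/i.$$
This completes the proof. ∎
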